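# The Price of Expressivity: A Sharp Trade-off with Stationary Points for Adapters Fitting Gaussian Weight Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient fine-tuning methods can be compared by how much of the squared Frobenius norm of a standard Gaussian weight update they capture. We determine the asymptotic limit of this notion of expressivity over all continuously differentiable adapters whose best fit is almost everywhere attained. Suppose an adapter has $N$ continuous parameters, and its reconstruction loss has on average at most $e^{sN}$ stationary updates at every scale of the target. We prove that, as $N\to\infty$, it captures at most $(\kappa(s)+o(1))N$ in expectation, where $\kappa(s)=1+\cosh\eta$ and $\sinh\eta-\eta=2s$. We also construct adapters that attain this curve for every $s\ge0$. Since $\kappa(0)=2$, LoRA on square matrices, at sublinear rank, is asymptotically optimal among adapters with subexponentially many stationary updates. Sparse cosine adaptation with optimal locations is optimal to first order at the other end of the curve. When the count is subexponential for almost every target, the factor two extends to every Gaussian law: an affine adapter with $(2+o(1))N$ parameters, chosen for that law, is at least as accurate.

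## 1 Introduction

Parameter-efficient fine-tuning (PEFT) writes the update of a pre-trained weight matrix as a function of a few trainable variables. LoRA (Hu et al., 2022) uses a product of two thin matrices, and VeRA (Kopiczko et al., 2024) and DoRA (Liu et al., 2024) modify that product. FourierFT (Gao et al., 2024) learns spectral coefficients at fixed locations. Each design is an attempt to get more out of the same parameter budget.

Du et al. (2025) proposed a way to compare such designs. They gave evidence that full fine-tuning updates resemble matrices with independent Gaussian entries, and measured expressivity by how well such a matrix can be reconstructed. Their comparison, verified in part numerically, puts fixed frequencies below low rank and selected frequencies above it. This led to LoCA, which relaxes the locations of cosine coefficients to continuous variables and learns them with approximate gradients.

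That comparison leaves open what the best possible adapter is. The parameter count alone cannot decide, because a single smooth curve can pass close to almost every target. Such a curve has a very complicated loss landscape. Frequency selection pays a similar price, with one stationary update for each choice of locations, while LoRA has only subexponentially many. Could a better parametrization keep the expressivity of selection and have a landscape as simple as that of LoRA?

We show that it cannot, in the Gaussian reconstruction model and among $C^1$ adapters whose best fit is almost everywhere attained. A linear adapter captures at most one unit of energy per parameter. An adapter with subexponentially many stationary updates asymptotically captures at most two. Every larger ratio requires exponentially many, and we find the exact smallest exponent. The count is an average over Gaussian targets, maximized over their scale. The bound involves no degree, curvature, Lipschitz constant or ambient dimension.

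We then treat correlated updates and local minima. Our results concern approximation and landscape geometry, and they are not lower bounds on running time.

## 2 Preliminary Analysis of General Adapters

Identify $\mathbb R^{p\times q}$ with $\mathbb R^n$, $n=pq$, under the Frobenius inner product. Let $G\sim\mathcal N(0,I_n)$.

An **adapter with $N\ge1$ parameters** is a $C^1$ map $\Phi:\Theta\to\mathbb R^n$, where $\Theta$ is a second countable smooth $N$-manifold without boundary. We allow $\Theta$ to be disconnected, so discrete variables such as locations are included. Write $M=\Phi(\Theta)$. Throughout the paper we assume:

**(A)** For almost every $W$, the loss $\theta\mapsto\|W-\Phi(\theta)\|^2$ attains its infimum.

The **captured energy** and the **expressivity** are

$$
\Gamma(W)=\|W\|^2-\operatorname{dist}(W,M)^2=\sup_{X\in M}\big(2\langle W,X\rangle-\|X\|^2\big),\qquad \mathcal E(\Phi)=\mathbb E\,\Gamma(G).
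$$

The expected reconstruction error used by Du et al. is $n-\mathcal E(\Phi)$.

Call $X$ a **stationary update** for $W$ if $X=\Phi(\theta)$ for some $\theta$ with $d\Phi(\theta)^{T}(W-X)=0$. Let $c(W)$ be the number of distinct such $X$, and put

$$
D=\sup_{\sigma>0}\mathbb E\,c(\sigma G),\qquad \overline D=\operatorname*{ess\,sup}_W c(W).
$$

Then $1\le D\le\overline D$. We count updates rather than parameter values, so the symmetries of a factorization do not inflate the count.

The basic examples are below. The last two rows are justified in Appendices A, D and E.

| Adapter | $N$ | Expressivity | $\overline D$ |
|---|---|---|---|
| $k$ fixed cosine locations | $k$ | $k$ | $1$ |
| LoRA, $K\times K$, rank $r=o(K)$ | $2Kr$ | $(2+o(1))N$ | $\le(K+1)^r$ |
| LoCA, $k=o(n)$ optimal locations | $k$ | $(2+o(1))\,k\log(n/k)$ | $\binom nk$ |

Our starting point is that a best fit remains stationary when the target moves anywhere on the line through the target and that fit. This gives a family of inequalities.

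**Proposition 1.** *For almost every $W$, the best fit $P(W)\in M$ is unique, and $P$ has a derivative $H(W)$ that is symmetric, positive semidefinite and of rank at most $N$. For every real $a\ne1$,*

$$
\mathbb E\Big[\,\big|\det(I-aH(G))\big|\,\exp\Big(a\langle G,P(G)\rangle-\tfrac{a^2}{2}\|P(G)\|^2\Big)\Big]\le D. \tag{1}
$$

## 3 Comparison between Low-Rank and Arbitrary Adaptation

For $s\ge0$, define

$$
\kappa(s)=1+\cosh\eta,\qquad\text{where }\eta\ge0\text{ solves }\sinh\eta-\eta=2s .
$$

This function is increasing and concave, and

$$
2+2s\le\kappa(s)\le2+3s^{2/3}+2s. \tag{2}
$$

**Theorem 1.** *Let $\Phi$ be an adapter with $N$ parameters that satisfies (A) and has $D<\infty$. For every $s\ge0$,*

$$
\mathbb P\big(\Gamma(G)\ge N\kappa(s)\big)\le120\,ND\sqrt{\kappa(s)}\;e^{-sN}. \tag{3}
$$

*With $\ell=\log(240ND)$ and $\Lambda=\ell+\log\ell+2$,*

$$
\mathcal E(\Phi)\le\Psi(N,D):=N\kappa(\Lambda/N)\le2N+3N^{1/3}\Lambda^{2/3}+2\Lambda. \tag{4}
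$$

As $N\to\infty$, the condition $\log D=o(N)$ therefore forces $\mathcal E(\Phi)\le(2+o(1))N$. LoRA attains this value. Conversely, expressivity $(2+\varepsilon)N$ requires

$$
\log D\ge\big(\kappa^{-1}(2+\varepsilon)-o(1)\big)N,
$$

and $\kappa^{-1}(2+\varepsilon)\sim\frac{\sqrt2}{6}\varepsilon^{3/2}$ for small $\varepsilon$.

The constant two has a simple origin. After an affine change of $a$, the integrand in (1) is the modulus of a polynomial of degree at most $N$ times $e^{-\tau^2/2}$. Any such function decays rapidly outside $\tau^2\le2N$. A best fit with energy well above $2N$ lies in this region of decay. The integrand equals one at $a=0$, so it must be exponentially large at other values of $a$.

The theorem also shows that the combinatorial size of location selection cannot be removed by smoothing.

**Corollary 1.** *Let $n/k\to\infty$ and $L=k\log(n/k)$. Cosine adaptation with $k$ optimal locations has expressivity $(2+o(1))L$ and $\log D=(1+o(1))L$. For fixed $\alpha>0$, any adapter satisfying (A), with $o(L)$ parameters and at least $\alpha$ times this expressivity, has $\log D\ge(\alpha-o(1))L$.*

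This covers every $C^1$ relaxation that satisfies (A) and uses a bounded number of real variables per component. If it retains the expressivity of optimal selection, it needs $\binom nk^{1-o(1)}$ stationary updates.

## 4 Basis-Aware Low-Rank Adaptation

### 4.1 Problem Formulation

To show that $\kappa$ is the exact trade-off, we need an adapter for each $s$. We combine discrete selection with low rank. Given linear isometries $U_1,\dots,U_J$ of $\mathbb R^{K\times K}$, define

$$
\Phi(j,B,A)=U_j(BA),\qquad 1\le j\le J,\quad B\in\mathbb R^{K\times r},\quad A\in\mathbb R^{r\times K}. \tag{5}
$$

The adapter selects an orthonormal basis of the matrix space and learns a low-rank coefficient array in it. It has $N=2Kr$ continuous parameters.

### 4.2 Attaining the Trade-off

**Theorem 2.** *Fix $s\ge0$. Let $K\to\infty$, $1\le r=o(K)$, $N=2Kr$ and $J=\lceil e^{sN}\rceil$. The isometries can be chosen so that (5) satisfies (A) and*

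$$
\log\overline D\le(s+o(1))N,\qquad\mathcal E(\Phi)=(\kappa(s)+o(1))N.
$$

*For $s=0$, ordinary LoRA has these properties.*

Theorems 1 and 2 determine the whole asymptotic frontier, whether the landscape is measured by $D$ or by $\overline D$. For $s>0$ the isometries are chosen at random. The construction establishes sharpness and is not intended as a practical method.

## 5 Further Analysis

**Correlated Updates.** Real updates need not have independent entries, and Du et al. observe numerically that correlation can change the ranking of methods. Our bound extends to every Gaussian law.

**Theorem 3.** *Let $\Phi$ satisfy (A) with $\overline D<\infty$, and set $k=\lceil\Psi(N,\overline D)\rceil$. Let $W$ be Gaussian with any mean and with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Then*

$$
\mathbb E\operatorname{dist}(W,M)^2\ge\sum_{i>k}\lambda_i .
$$

The right side is the error of the affine adapter formed by the mean and the top $k$ principal directions. If $\log\overline D=o(N)$, then $k=(2+o(1))N$. For these adapters, nonlinearity is worth at most a doubling of the budget once the Gaussian law is known. LoRA shows that the factor cannot be lowered.

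**Local Minima.** The count $D$ includes saddles. If the best fit is well conditioned, high expressivity forces local minima too. Let $c_{\min}(W)$ count the local minimizers of $X\mapsto\|W-X\|$ on $M$, and let $D_{\min}=\sup_{\sigma>0}\mathbb E\,c_{\min}(\sigma G)$. Call $W$ **$\delta$-stable** if its best fit $X$ satisfies

$$
\|W-X'\|^2\ge\|W-X\|^2+\delta\|X'-X\|^2\quad\text{for all }X'\in M\text{ near }X .
$$

**Theorem 4.** *Under (A), for $0<\delta\le1$ and $y\ge0$,*

$$
\mathbb P\big(G\text{ is }\delta\text{-stable and }\Gamma(G)\ge y\big)\le2^N D_{\min}\,e^{-\delta y/4}.
$$

On the other hand, the absence of spurious minima on $M$ for *typical* targets gives no bound linear in $N$.

**Proposition 2.** *There are adapters satisfying (A), with $N\to\infty$, such that $\mathcal E(\Phi)\ge N^{2-o(1)}$ and $\mathbb P(c_{\min}(G)=1)\to1$.*

We do not know whether Theorem 1 remains true with $D_{\min}$ in place of $D$.

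**General Gaussian Landscapes.** Theorem 1 also applies outside fine-tuning.

**Corollary 2.** *Let $v$ be a $C^1$ map from a compact $m$-manifold without boundary to the unit sphere of $\mathbb R^n$. Suppose the field $f(\theta)=\langle G,v(\theta)\rangle$ has a finite expected number $C$ of critical points. Then*

$$
\mathbb E\max f^2\le\Psi(m+1,C+1).
$$

Thus $\log C=o(m)$ implies $\mathbb E\max f\le(1+o(1))\sqrt{2m}$. The spherical two-spin model, $v(\theta)=\theta\theta^T$, attains this value.

## 6 Related Work

The closest work on adapters is Du et al. (2025), whose model and error criterion we use. Zeng and Lee (2024) study which networks LoRA can represent. Li et al. (2026) compare adapters through the dimension and local structure of their images. Marchetti et al. (2025) survey how dimension and degree control expressivity, and how the Euclidean distance degree (Draisma et al., 2016) controls critical points. General bounds on approximation by algebraic models come from tube volumes (Basu and Lerario, 2023) and covering numbers (Zhang and Kileel, 2023). These depend on a polynomial degree and do not identify the sharp constant considered here.

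Critical points and ground states have been computed for specific Gaussian landscapes (Auffinger and Ben Arous, 2013; Fyodorov and Le Doussal, 2014; Belius et al., 2022; Huang and Sellke, 2023). To our knowledge, the sharp inequality between the two quantities, without symmetry assumptions, is new.

Several ingredients are classical. Integration along normal lines goes back to Weyl (1939). Inequality (1) is an instance of Gaussian change of variables with multiplicity (see Üstünel and Zakai, 2000). Lemma 1 below is a form of the localization of weighted polynomials studied by Mhaskar and Saff (1985). Up to rescaling, $\kappa^{-1}$ is the large-deviation rate of the top eigenvalue of a Gaussian symmetric matrix (Ben Arous et al., 2001). The proofs of Theorems 2 and 3 borrow random coding and reverse water-filling from rate-distortion theory (Cover and Thomas, 2006).

## 7 Conclusion

For Gaussian reconstruction by $C^1$ adapters satisfying (A), the largest asymptotic expressivity per parameter is an explicit function of the exponential growth rate of the stationary count. LoRA attains its value at rate zero, and optimal frequency selection approaches it at large rates. An adapter that improves on LoRA's factor two by a fixed amount must have exponentially many stationary updates. The corresponding frontier for the mean number of local minima remains open.

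## References

- A. Auffinger and G. Ben Arous. Complexity of random smooth functions on the high-dimensional sphere. *Ann. Probab.*, 2013.
- Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
- S. Basu and A. Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. *Math. Ann.*, 2023.
- D. Belius, J. Černý, S. Nakajima and M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.*, 2022.
- G. Ben Arous, A. Dembo and A. Guionnet. Aging of spherical spin glasses. *Probab. Theory Relat. Fields*, 2001.
- T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.
- J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels and R. Thomas. The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.*, 2016.
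- Z. Du et al. LoCA: Location-aware cosine adaptation for parameter-efficient fine-tuning. *ICLR*, 2025.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- Y. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.*, 2014.
- Z. Gao et al. Parameter-efficient fine-tuning with discrete Fourier transform. *ICML*, 2024.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677, 2023.
- D. Kopiczko, T. Blankevoort and Y. Asano. VeRA: Vector-based random matrix adaptation. *ICLR*, 2024.
- X. Li, Z. Sha, C. Yang and D. Shi. A categorical atlas of parameter-efficient fine-tuning. arXiv:2610.12728, 2026.
- S.-Y. Liu et al. DoRA: Weight-decomposed low-rank adaptation. *ICML*, 2024.
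- G. L. Marchetti, V. Shahverdi, S. Mereta, M. Trager and K. Kohn. Algebra unveils deep learning. arXiv:2501.18915, 2025.
- H. Mhaskar and E. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.*, 1985.
- G. Szegő. *Orthogonal Polynomials*. AMS, 1975.
- A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- H. Weyl. On the volume of tubes. *Amer. J. Math.*, 1939.
- Y. Zeng and K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.
- Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond. arXiv:2311.05116, 2023.

## A Justification of Assumptions

Assumption (A) holds whenever $M$ is closed. This includes the three examples in Section 2 and the adapter (5). The function $\Gamma$ is convex, and it is integrable under every Gaussian law because it lies between an affine function and $\|W\|^2$.

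**Measurability.** The set of pairs $(W,X)$ with $X$ stationary for $W$ is a continuous image of a closed subset of $\mathbb R^n\times\Theta$. It is therefore $\sigma$-compact. Each set $\{c\ge j\}$ is then a projection of a $\sigma$-compact set, so $c$ is Borel. The same applies to $c_{\min}$, because being a minimizer within an open ball of radius $1/j$ about $X$ is a relatively closed condition on $\mathbb R^n\times M$.

**Stationary updates of LoRA** (see also Baldi and Hornik, 1989). If $X=BA$ is stationary, then $(W-X)X^T=0$ and $X^T(W-X)=0$. The singular value decompositions of $X$ and $W-X$ therefore concatenate to one of $W$. Almost every $W$ has distinct nonzero singular values, so $X$ is a sum of at most $r$ of its $K$ singular terms. Hence

$$
\overline D\le\sum_{i\le r}\binom Ki\le(K+1)^r. \tag{6}
$$

## B Derivation of Proposition 1

We use two standard results.

*Alexandrov's theorem* (Villani, 2009, Theorem 14.25). Let $h$ be a finite convex function on $\mathbb R^n$. At almost every $W$ it is differentiable, and there is a symmetric $H\succeq0$ such that

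$$
h(W+e)=h(W)+\langle\nabla h(W),e\rangle+\tfrac12\langle He,e\rangle+o(\|e\|^2).
$$

Moreover, all subgradients at $W+e$ equal $\nabla h(W)+He+o(\|e\|)$.

*The area formula* (Federer, 1969, Theorem 3.2.5). For Lipschitz $S:\mathbb R^d\to\mathbb R^d$, measurable $E$ and Borel $\psi\ge0$,

$$
\int_E\psi(S(W))\,|\det dS(W)|\,dW=\int\psi(Y)\,\#\{W\in E:S(W)=Y\}\,dY.
$$

**The derivative.** Apply Alexandrov's theorem to $h=\Gamma/2$. Let $\Omega$ be a Borel set of full measure on which its conclusion and attainment both hold. Every best fit is a subgradient of $h$. On $\Omega$ the best fit is thus unique and equals $P=\nabla h$, with derivative $H$ relative to $\Omega$.

Every point of $\Omega$ satisfies, for some integer $j$,

$$
\|P(W')-P(W)\|\le j\|W'-W\|\quad\text{for all }W'\in\Omega\text{ with }\|W'-W\|<1/j.
$$

Cutting the resulting sets into pieces of diameter less than $1/j$ partitions $\Omega$ into countably many Borel pieces on which $P$ is Lipschitz. A Lipschitz extension from a piece has derivative $H$ at almost every point of that piece. Summing over pieces, we may apply the area formula to $W\mapsto W-aP(W)$ on any measurable subset of $\Omega$.

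**The rank.** Suppose $\operatorname{rank}H>N$ on a set of positive measure. Since $H\succeq0$, some principal minor on an index set $I$ of size $N+1$ is nonzero on a positive-measure subset of one piece. By Fubini's theorem, this subset has positive measure in some slice parallel to $\mathbb R^I$. The area formula on that slice shows that the coordinate projection $\pi_IP$ has an image of positive measure in $\mathbb R^{N+1}$. But this image lies in $\pi_I\Phi(\Theta)$, a $C^1$ image of an $N$-manifold, which is null. Hence $\operatorname{rank}H\le N$ almost everywhere.

**The inequality.** Fix $a\ne1$. Suppose $W\in\Omega$, $X=P(W)$ and $Y=W-aX$. Then

$$
\frac{Y}{1-a}-X=\frac{W-X}{1-a}. \tag{7}
$$

As a best fit, $X$ is stationary for $W$. By (7) it is also stationary for $Y/(1-a)$. Distinct preimages of $Y$ give distinct $X$, since $W=Y+aX$. So $Y$ has at most $c(Y/(1-a))$ preimages.

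Let $\varphi$ be the standard Gaussian density. The left side of (1) equals

$$
\int_\Omega\varphi(W-aP(W))\,|\det(I-aH(W))|\,dW\le\int\varphi(Y)\,c\Big(\frac Y{1-a}\Big)dY\le D.
$$

For $a>1$, the last step uses the symmetry of $G$. ∎

## C Proof of Theorem 1

We first record the properties of $\kappa$. Differentiation gives $\kappa'(s)=2\coth(\eta/2)$, which is positive and decreasing. Also

$$
\kappa(s)-2-2s=e^{-\eta}-1+\eta\in[0,\eta^2/2],
$$

and $\eta^3\le12s$. This proves (2).

**Lemma 1.** *Let $f(\tau)=q(\tau)e^{-\tau^2/2}$, where $q$ is a real polynomial of degree at most $N$. Put $T=\sqrt{4N+2}$. If $N\sinh\eta\ge3$ and $\beta=\tanh(\eta/2)$, then for all real $t$,*

$$
|f(t)|\le2.1\sqrt N\,e^{(N\eta-\beta t^2)/2}\int_{-T}^T|f(\tau)|\,d\tau .
$$

*Proof.* Let $h_j$ be the orthonormal Hermite functions. They satisfy $-h_j''+\tau^2h_j=(2j+1)h_j$ and Mehler's formula (Szegő, 1975):

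$$
\sum_{j\ge0}w^jh_j(t)^2=\frac{1}{\sqrt{\pi(1-w^2)}}\exp\Big(-\frac{1-w}{1+w}t^2\Big),\qquad0<w<1.
$$

The function $f$ lies in the span of $h_0,\dots,h_N$. Take $w=e^{-\eta}$ and use $w^{j-N}\ge1$ for $j\le N$. Cauchy–Schwarz gives

$$
|f(t)|\le\|f\|_2\,\big(\pi(1-e^{-2\eta})\big)^{-1/4}e^{(N\eta-\beta t^2)/2}. \tag{8}
$$

Put $\nu=2N+1$. The differential equation gives $\int(f'^2+\tau^2f^2)\le\nu\|f\|_2^2$. Consequently

$$
\|f\|_\infty^2\le\|f\|_2\|f'\|_2\le\sqrt\nu\,\|f\|_2^2,\qquad\int_{|\tau|>T}f^2\le\tfrac12\|f\|_2^2 .
$$

It follows that $\frac12\|f\|_2^2\le\|f\|_\infty\int_{-T}^T|f|$, and so $\|f\|_2\le2\nu^{1/4}\int_{-T}^T|f|$.

Finally, $\nu\le3N$ and

$$
1-e^{-2\eta}\ge\frac{2\sinh\eta}{1+2\sinh\eta}\ge\frac6{N+6}\ge\frac6{7N}.
$$

Substituting in (8) gives a prefactor of at most $2(21/(6\pi))^{1/4}\sqrt N\le2.1\sqrt N$. ∎

**The tail bound.** Let $\eta$ correspond to $s$. If $N\sinh\eta<3$, then $sN<3/2$ and the right side of (3) exceeds one. Assume therefore that $N\sinh\eta\ge3$. Put $u=\sqrt{N\kappa(s)}$, so that

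$$
\beta u^2=N\sinh\eta\ge3,\qquad\beta u^2-N\eta=2sN,\qquad T^2\le3u^2. \tag{9}
$$

Let $F_W(a)$ be the integrand of (1) at the target $W$. Define

$$
R(W)=\int_{\mathbb R}\frac{F_W(a)}{\pi(1+a^2)}\,da .
$$

Proposition 1 and Tonelli's theorem give $\mathbb E R(G)\le D$.

Fix $W\in\Omega$ with $\operatorname{rank}H(W)\le N$ and $\Gamma(W)\ge u^2$. Then $P(W)\ne0$. Write $\rho=\|P(W)\|$ and $t=\langle W,P(W)\rangle/\rho$. From $2t\rho-\rho^2=\Gamma(W)\ge u^2$ we get

$$
t\ge u,\qquad\frac{u^2}{2t}\le\rho\le2t. \tag{10}
$$

Set

$$
f(\tau)=\det\Big(I-\frac{t-\tau}{\rho}H(W)\Big)e^{-\tau^2/2}.
$$

The determinant has degree at most $N$ in $\tau$, and $F_W(a)=|f(t-a\rho)|/f(t)$. Substitute $\tau=t-a\rho$ and keep only $|\tau|\le T$. This gives

$$
R(W)\ge\frac{1}{\pi\big(\rho+(t+T)^2/\rho\big)}\cdot\frac{\int_{-T}^T|f|}{f(t)}.
$$

By (9) and (10),

$$
\rho+\frac{(t+T)^2}{\rho}\le\big(2+2(1+\sqrt3)^2\big)\frac{t^3}{u^2}\le\frac{17t^3}{u^2}.
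$$

Lemma 1 now yields

$$
R(W)\ge\frac{u^2}{120\sqrt N\,t^3}\,e^{(\beta t^2-N\eta)/2}\ge\frac{e^{sN}}{120\sqrt N\,u}.
$$

The second inequality holds because $t^{-3}e^{\beta t^2/2}$ increases on $[u,\infty)$, by (9). Markov's inequality applied to $R(G)$ proves (3).

**The expectation.** Let $Z=N\kappa^{-1}(\max\{\Gamma(G)/N,2\})$. By (2), $\kappa(z/N)\le\kappa(z)\le4(1+z)$. So (3) gives

$$
\mathbb P(Z\ge z)\le e^{\ell}(1+z)e^{-z}\qquad(z>0).
$$

With $z_0=\ell+\log\ell$,

$$
\mathbb EZ\le z_0+e^\ell(2+z_0)e^{-z_0}=z_0+\frac{2+z_0}{\ell}\le\Lambda,
$$

where we used $\ell\ge\log240$. Since $\Gamma(G)\le N\kappa(Z/N)$, Jensen's inequality and (2) prove (4). ∎

## D Proof of Theorem 2

By (6), $\overline D\le J(K+1)^r$. Hence $\log\overline D\le(s+o(1))N$, and Theorem 1 gives $\mathcal E(\Phi)\le(\kappa(s)+o(1))N$. It remains to prove the lower bound.

Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of the target. For ordinary LoRA, $P$ is the truncated singular value decomposition and the captured energy is $\Gamma_R=\sum_{i\le r}\sigma_i^2$.

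Put $y_j=\sigma_j(G)/(2\sqrt K)$. We use the Marchenko–Pastur law and the convergence of the largest singular value (Bai and Silverstein, 2010). They state that, in probability, $y_1\to1$ and the empirical distribution of the $2K$ numbers $\pm y_j$ converges weakly to

$$
\omega(dy)=\tfrac2\pi\sqrt{1-y^2}\,dy\quad\text{on }[-1,1].
$$

Since $r=o(K)$, also $y_r\to1$. Thus $\Gamma_R(G)/N\to2$ in probability. As $\Gamma_R\ge0$, this settles $s=0$.

Now let $0<s'<s$. Define $z>1$ by $2z^2=\kappa(s')$, and put $b=z-1$. The substitution $w=\cosh(\eta/2)$ shows that

$$
s'=2\int_1^z\sqrt{w^2-1}\,dw .
$$

**Step 1: a determinant.** The map $P$ is smooth where $\sigma_r>\sigma_{r+1}$. Work in singular-vector coordinates, with matrix units $E_{ij}$. The derivative $H$ is the identity on the top $r\times r$ block and zero on the bottom block. For $i\le r<j$, first-order perturbation of the corresponding $2\times2$ matrix shows that $E_{ij}\pm E_{ji}$ is an eigenvector with eigenvalue $\sigma_i/(\sigma_i\mp\sigma_j)$. Therefore

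$$
\log\det(I+bH)\ge\sum_{i\le r<j}\ \sum_\pm\log\Big(1+\frac{by_i}{y_i\mp y_j}\Big).
$$

Fix $\xi\in(0,1)$. With probability tending to one, $y_1$ and $y_r$ lie in $[1-\xi,1+\xi]$. Each summand is then at least $g_\xi(\pm y_j)$, where

$$
g_\xi(y)=\log\Big(1+\frac{b(1-\xi)}{1+2\xi-y}\Big).
$$

This function is bounded and continuous on $[-1-\xi,1+\xi]$. The sum of these lower bounds, divided by $N=2Kr$, converges in probability to $\int g_\xi\,d\omega$.

Let $\xi\downarrow0$, and use monotone convergence and the identity $\int(w-y)^{-1}\omega(dy)=2(w-\sqrt{w^2-1})$ for $w>1$. The integrals increase to

$$
\Delta=\int\log\frac{z-y}{1-y}\,\omega(dy)=\int_1^z2\big(w-\sqrt{w^2-1}\big)dw=z^2-1-s'.
$$

Hence, for every $\varepsilon>0$, the following set has Gaussian measure tending to one, where $n=K^2$:

$$
E=\Big\{\sigma_r>\sigma_{r+1},\ \ |\Gamma_R/N-2|\le\varepsilon,\ \ \|W\|^2\le(1+\varepsilon)n,\ \ \log\det(I+bH)\ge N(\Delta-\varepsilon)\Big\}.
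$$

**Step 2: a large-deviation lower bound.** The map $S(W)=W+bP(W)$ multiplies the top $r$ singular values by $z$. It is injective on $E$, and

$$
\Gamma_R(SW)=z^2\Gamma_R(W),\qquad\|SW\|^2=\|W\|^2+(z^2-1)\Gamma_R(W).
$$

Since $N=o(n)$, for large $K$ every $Y\in S(E)$ satisfies $\Gamma_R(Y)\ge v\|Y\|^2$, where

$$
v=\frac{z^2(2-\varepsilon)N}{(1+2\varepsilon)n}.
$$

Let $p_K=\mathbb P(\Gamma_R(G)\ge v\|G\|^2)$. Changing variables gives, for large $K$,

$$
p_K\ge\mathbb E\Big[\mathbf 1_E\det(I+bH)\,e^{-(z^2-1)\Gamma_R/2}\Big]\ge\tfrac12\exp\Big(-N\Big[s'+\tfrac{z^2+1}{2}\varepsilon\Big]\Big).
$$

For sufficiently small $\varepsilon$, it follows that $Jp_K\to\infty$.

**Step 3: the bases.** Choose $U_1,\dots,U_J$ independently from Haar measure on $O(n)$. For fixed $W\ne0$, the vectors $U_j^{-1}W/\|W\|$ are independent and uniform on the sphere. The function $\Gamma_R$ is homogeneous of degree two, and $\Gamma(W)=\max_j\Gamma_R(U_j^{-1}W)$. Hence

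$$
\mathbb E_U\,\mathcal E(\Phi)\ge vn\big(1-(1-p_K)^J\big).
$$

The left side does not depend on $s'$ or $\varepsilon$. Let $K\to\infty$, then $\varepsilon\downarrow0$, then $s'\uparrow s$. We obtain $\liminf\mathbb E_U\mathcal E(\Phi)/N\ge\kappa(s)$. For each $K$, choose isometries that achieve at least the mean. ∎

## E Proofs of the Corollaries

**Corollary 1.** The cosine transform is orthogonal, so $\Gamma(G)$ is the sum of the $k$ largest of $n$ independent $\chi_1^2$ variables. Split these into $k$ groups of size at least $\lfloor n/k\rfloor$ and keep the maximum of each. This gives $\mathcal E\ge(2-o(1))L$.

For almost every target, each support gives exactly one stationary update, and these are distinct. So $\log D=\log\binom nk=(1+o(1))L$. Since $N=k=o(L)$, inequality (4) gives the matching upper bound on $\mathcal E$.

For the competing adapter, (4) gives

$$
(2\alpha-o(1))L\le2N+3N^{1/3}\Lambda^{2/3}+2\Lambda .
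$$

Because $N=o(L)$, this forces $\Lambda\ge(\alpha-o(1))L$. The same bound follows for $\ell$, and then for $\log D=\ell-\log(240N)$. ∎

**Corollary 2.** Take $\Phi(\theta,\rho)=\rho v(\theta)$ with $\rho\in\mathbb R$. The loss is $\|G\|^2-2\rho f(\theta)+\rho^2$. Its minimum is attained, and $\Gamma(G)=\max f^2$. At a stationary point, $\rho=f(\theta)$ and $\rho\,df(\theta)=0$. Every nonzero stationary update thus comes from a critical point of $f$. Scaling $G$ does not change these points, so $D\le C+1$. Apply (4). ∎

## F Proof of Theorem 3

There is nothing to prove if $k\ge n$ or $\lambda_{k+1}=0$. Otherwise put $\lambda=\lambda_{k+1}$. Let $\Sigma$ be the covariance of $W$, and obtain $\Sigma_0$ from it by replacing each eigenvalue $\lambda_i$ with $\min\{\lambda_i,\lambda\}$.

In distribution, $W=Y+Z$, where $Z\sim\mathcal N(0,\Sigma_0)$ and $Y$ is an independent Gaussian vector with covariance $\Sigma-\Sigma_0$. Let $Z'\sim\mathcal N(0,\lambda I-\Sigma_0)$ be independent of both.

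Condition on $Y=y$. The adapter $(\Phi-y)/\sqrt\lambda$ satisfies (A) and has the same $N$ and $\overline D$ as $\Phi$. Its captured energy $\Gamma_y$ is convex. Conditional Jensen's inequality and Theorem 1 give

$$
\mathbb E\,\Gamma_y\big(Z/\sqrt\lambda\big)\le\mathbb E\,\Gamma_y\big((Z+Z')/\sqrt\lambda\big)\le\Psi(N,\overline D)\le k .
$$

Consequently

$$
\mathbb E\operatorname{dist}(y+Z,M)^2=\operatorname{tr}\Sigma_0-\lambda\,\mathbb E\,\Gamma_y\big(Z/\sqrt\lambda\big)\ge\operatorname{tr}\Sigma_0-k\lambda=\sum_{i>k}\lambda_i .
$$

Averaging over $Y$ finishes the proof. ∎

## G Analysis of Local Minima

**Proof of Theorem 4.** Let $E$ be the set of $\delta$-stable targets in $\Omega$. It is Borel, since $P$ is continuous on $\Omega$ and stability within a fixed open radius is a relatively closed condition.

Take $W\in E$ and $X=P(W)$. For small $e$ with $W+e\in\Omega$, put $v=P(W+e)-X$. Stability gives

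$$
\Gamma(W+e)-\Gamma(W)-2\langle e,X\rangle\le2\langle e,v\rangle-\delta\|v\|^2\le\|e\|^2/\delta .
$$

The left side is $\langle He,e\rangle+o(\|e\|^2)$, so $H\preceq I/\delta$.

Set $a=\delta/2$. The rank bound gives $\det(I-aH)\ge2^{-N}$ almost everywhere on $E$. Also

$$
a\langle W,X\rangle-\tfrac{a^2}2\|X\|^2\ge\tfrac a2\Gamma(W)=\tfrac\delta4\Gamma(W).
$$

Stability says that $2\langle W-X,v\rangle\le(1-\delta)\|v\|^2$ for all small $v$ with $X+v\in M$. Since $1-\delta<1-a$, the point $X$ is a local minimizer for the target $X+(W-X)/(1-a)$. The last step of Appendix B, restricted to $E$, therefore holds with $c_{\min}$ in place of $c$. It gives

$$
2^{-N}\,\mathbb E\big[\mathbf 1_E\,e^{\delta\Gamma(G)/4}\big]\le D_{\min}.
$$

Markov's inequality completes the proof. ∎

**Proof of Proposition 2.** For large $m$, put $\mu=(\log m)/\sqrt m$, $R=\sqrt m/2$ and $N=\lceil2\mu m\rceil+1$. On the cube $[-1,1]^m$, define

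$$
y(x)=\sqrt{R^2+(1-\mu)(m-\|x\|^2)}.
$$

Let $M\subset\mathbb R^{m+1}$ consist of the points $(x,y(x))$ for which at most $N$ coordinates of $x$ lie in $(-1,1)$. To parametrize it, choose $N$ coordinates, write them as cosines, and choose signs for the rest. The parameter space is a finite union of tori, so (A) holds.

For the target $G=(g,g_0)$, take $x=\operatorname{sign}(g)$. This gives

$$
\mathcal E(\Phi)\ge\big(2\sqrt{2/\pi}-\tfrac54\big)m\ge m/3=N^{2-o(1)}.
$$

Up to a constant, the loss is $Q(x)=\mu\|x\|^2-2\langle g,x\rangle-2g_0y(x)$. With probability tending to one, both of the following hold:

- $|g_0|\le\mu R/10=(\log m)/20$.
- At most $2\mu m$ indices satisfy $|g_i|\le2\mu$. This follows from Chebyshev's inequality, since the count is binomial with mean at most $1.6\,\mu m$.

Work on this event. On the cube, $\|\nabla^2y\|_{\rm op}\le1/R+m/R^3=5/R$. Hence $\nabla^2Q\succeq\mu I$, and $Q$ is strictly convex there.

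At a local minimizer on $M$, each coordinate with $|x_i|<1$ satisfies $\partial_iQ=0$, that is,

$$
g_i=\Big(\mu+\frac{(1-\mu)g_0}{y(x)}\Big)x_i .
$$

This forces $|g_i|\le2\mu$, so fewer than $N$ coordinates are interior. Every coordinate can therefore be varied on its own within $[-1,1]$ without leaving $M$. The point thus satisfies the first-order conditions for minimizing $Q$ on the whole cube. Strict convexity makes it unique, so $c_{\min}(G)=1$. ∎
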